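# Stein's Paradox Without Shrinking the Strong Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

The Splitted Wavelet Differential Inclusion returns the large wavelet coefficients exactly as observed and shrinks the remaining ones, in analogy with the James–Stein estimator. The James–Stein estimator, however, beats the raw data at *every* signal. We ask whether this guarantee is compatible with leaving the strong coefficients untouched. The answer depends on how the inclusion is stopped. At a fixed time it is not compatible, in any dimension. If the inclusion is stopped once $k$ of the $n$ coefficients have entered, it is compatible if and only if $n\ge k+3$. In particular, the usual estimator of a normal mean can be dominated by altering only the three observations of smallest magnitude. This cannot be certified by a pointwise bound on Stein's unbiased risk estimate, and applying James–Stein to the unselected coefficients fails. Our estimator acts near the set where selected and unselected coefficients tie. Finally, for $k$ up to order $n/\log n$, we construct a shrinkage rule that keeps the $k$ largest coefficients, strictly dominates the raw data, and nearly attains the risk of oracle linear shrinkage on the weak signal.

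## 1 Introduction

The *Splitted Wavelet Differential Inclusion* (SWDI) of Anonymous (n.d.), which builds on the dynamics of Osher et al. (2016), treats wavelet coefficients in two ways. Those that have entered its solution path by the stopping time form the *strong signal* and are returned unchanged. The others carry the *weak signal* and are divided by $1+\rho$. That paper calls the first feature bias removal and compares the second to James–Stein shrinkage. Its guarantees require a gap between strong and weak coefficients, and a value of $\rho$ that depends on the signal.

James–Stein shrinkage needs no such assumptions. For $n\ge3$ its risk is below that of the raw coefficients whatever the signal (Stein, 1956; James & Stein, 1961). But it moves every coefficient. The two halves of SWDI therefore raise a question:

> *Can an estimator return the selected coefficients exactly as observed, and still beat the raw data at every signal?*

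If the selected set were fixed in advance, one would apply James–Stein to its complement. The difficulty is that the set is chosen from the same data. This breaks both that estimator and the standard method of proof (Prop. 3.1).

Our contributions are the following.

- **Stopping by time.** If the threshold is bounded, or is at most a fixed fraction of the largest coefficient, no treatment of the weak coefficients dominates the raw data (Thm. 4.1).
- **Stopping by count.** If the $k$ largest coefficients are kept, domination is possible exactly when $n\ge k+3$. For $n\ge2k+3$ it is achieved by an estimator of SWDI form, with data-driven splitting parameters (Thm. 4.2).
- **Size of the gain.** For $k$ up to order $n/\log n$, exact domination can be combined with nearly the full James–Stein gain on the weak signal. No gap condition or oracle parameter is needed (Thm. 4.3).

## 2 Related Work

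**Protecting Large Coordinates.** Efron & Morris (1972) limit how far an observation may be moved. Stein (1981) obtains a minimax estimator by capping the movement at an order statistic, and Dey & Berger (1983) study the choice of the cap. The lava estimator of Chernozhukov et al. (2017) for sparse plus dense signals is also of limited-translation type. Zhou & Hwang (2005) and Maruyama (2014) construct minimax estimators that set small coordinates to zero. All of these still move the largest observation.

**Rules Without Shrinkage of Large Coordinates.** Hard thresholding (Donoho & Johnstone, 1994), firm shrinkage (Gao & Bruce, 1997) and SCAD (Fan & Li, 2001) leave large observations unchanged. The result closest to ours is that of Maruyama & Takemura (2023). They show, under mild conditions, that a shrinkage estimator which equals the data whenever the *whole vector* has large norm is not minimax. Thm. 4.1 extends this to coordinatewise and data-driven thresholds, with no condition on the form of the estimator. We know of no earlier positive result.

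**Tools and What Is New.** Our impossibility proof uses the method of Blyth (1951), in the form given by Brown & Hwang (1982). Our construction is guided by the link between inadmissibility and transience (Brown, 1971) and by the flow criterion for transience (Lyons, 1983). It uses one-sided kernels of high order (Gasser & Müller, 1979), built from Legendre polynomials as in Tsybakov (2009). That some improvements are invisible to unbiased risk estimates is known in another setting (Moore & Brook, 1978). The new step is to place a James–Stein field on the set where order statistics tie, and to realize each of its components on the side where that coordinate is unselected.

## 3 Preliminary

**Problem Setup.** We take an orthogonal wavelet transform and a known noise level, scaled to one. The observed coefficients are
$$\omega=\theta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),\qquad\theta\in\mathbb R^n .$$
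The risk of an estimator is $R(\hat\theta,\theta)=\mathbb E\|\hat\theta-\theta\|_2^2$, which is also the risk of the reconstructed signal. The raw data $\omega$ have the minimax risk $n$. Thus $\hat\theta$ is *minimax* if $R\le n$ for all $\theta$, and it *strictly dominates* $\omega$ if $R<n$ for all $\theta$. Estimators that agree almost everywhere are identified.

**The Solution Path.** By Prop. 4.5 of Anonymous (n.d.), the dense SWDI estimate at time $t$ is
$$\hat\theta_j(t)=\begin{cases}\omega_j,&|\omega_j|\ge\lambda,\\ \omega_j/(1+\rho),&|\omega_j|<\lambda,\end{cases}\qquad \lambda=\frac{1+1/\rho}{t}.$$
A stopping rule therefore amounts to a measurable threshold $\hat\lambda(\omega)$, with selected set $\hat S=\{j:|\omega_j|\ge\hat\lambda\}$. Stopping at the $k$-th entrance selects $S_k$, the indices of the $k$ largest $|\omega_j|$.

We say that an estimator **keeps** $\hat S$ if $\hat\theta_j=\omega_j$ for every $j\in\hat S$. This is the bias-removal property of SWDI. We call an estimator a **shrinker** if $\hat\theta_j=\omega_j/(1+\rho_j(\omega))$ with $\rho_j(\omega)\in[0,\infty]$. Both properties are preserved under averaging.

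**Limits of the Standard Approach.** Domination by $\omega+g(\omega)$ is usually proved by solving $2\operatorname{div}g+\|g\|_2^2\le0$ (Stein, 1981).

**Proposition 3.1.**

1. *Let $k\ge1$ and $n\ge k+3$. The estimator that keeps $S_k$ and applies James–Stein, or its positive part, to the other $n-k$ coefficients is not minimax.*
2. *If $g$ is weakly differentiable, $\omega+g(\omega)$ keeps $S_1$, and $2\operatorname{div}g+\|g\|_2^2\le0$ almost everywhere, then $g=0$.*

*Remark.* Item 2 has a geometric meaning. Stein's inequality requires $-g$ to have positive flux out of large cubes centred at the origin. On each face of such a cube, the normal coordinate is the largest one, and it may not be moved.

## 4 Stein Shrinkage Along the Differential Inclusion

Sec. 4.1 identifies stopping rules that exclude domination. Sec. 4.2 constructs a dominating estimator, and Sec. 4.3 makes its gain large. Proofs are in Appx. C–E.

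### 4.1 Stopping Rules That Exclude Domination

**Theorem 4.1.** *Suppose one of the following holds.*

1. ***Stopping by Time.*** *$\hat\lambda\le\lambda_0+\beta\|\omega\|_\infty$ for constants $\lambda_0\ge0$ and $0\le\beta<1$.*
2. ***Too Few Weak Coefficients.*** *$\hat S$ always omits at most two indices.*

*Then $\omega$ is the only minimax estimator that keeps $\hat S$.*

*Remark.* Item 1 holds in every dimension and for arbitrarily large $\lambda_0$. The unselected coefficients may be treated by any measurable function of all the data. In particular, no data-driven choice of splitting parameters makes SWDI dominate $\omega$ at a fixed threshold.

### 4.2 Domination While Keeping the Strong Signal

**Theorem 4.2.** *Let $k\ge1$.*

1. *If $n\ge k+3$, some estimator keeps $S_k$ and strictly dominates $\omega$.*
2. *If $n\ge2k+3$, this estimator can be taken to be a shrinker.*

*In the smallest dimensions, $N=k+3$ and $N=2k+3$ respectively, there is an absolute constant $C_0\ge1$ such that*
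$$R(\hat\theta,\theta)\le N-\big(N(2+\|\theta\|_\infty)\big)^{-C_0N}\qquad\text{for all }\theta\in\mathbb R^N. \tag{1}$$

Together with Thm. 4.1, this shows that **the raw data can be dominated while keeping the $k$ largest coefficients if and only if $n\ge k+3$.** The case $k=0$ is Stein's theorem.

To explain the construction, return to the cubes of Sec. 3. Their faces are closed to the flow $-g$, but consider a point where the $k+1$ largest magnitudes tie. Each tied coordinate becomes unselected after an arbitrarily small displacement. We may therefore move each of them at a slightly different point. The resulting field is irregular, but the risk sees it only through Gaussian smoothing, which barely registers the displacements. After smoothing, the field behaves like a flow that escapes to infinity along the set of ties. That set has dimension $n-k$, and a James–Stein field needs three dimensions.

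### 4.3 Oracle Shrinkage for the Whole Signal

The gain in Eq. 1 is very small. It is nevertheless enough to cancel the excess risk of an estimator that gains a great deal. Let $B_k(\theta)$ be the sum of the $n-k$ smallest $\theta_j^2$, that is, the energy of the weak signal.

**Theorem 4.3.** *For every $\eta>0$ there are $c,C>0$ with the following property. If $n\ge3$ and $\log n\le k\le cn/\log n$, there is a shrinker $\hat\theta$, depending only on $(n,k,\eta)$, such that:*

1. ***Strong Signal.*** *$\hat\theta$ keeps $S_k$.*
2. ***Domination.*** *$R(\hat\theta,\theta)<n$ for every $\theta$.*
3. ***Whole Signal.*** *For every $\theta$, with $B=B_k(\theta)$,*
$$R(\hat\theta,\theta)\le(1+\eta)\frac{nB}{n+B}+Ck\log\frac nk. \tag{2}$$

To keep fewer than $\log n$ coefficients, apply the theorem with $k=\lceil\log n\rceil$.

*Remark.* An oracle that knows the strong set and the best $\rho$ has risk $k+(n-k)B/(n-k+B)$. Eq. 2 matches this up to the factor $1+\eta$ and the remainder.

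Both terms of Eq. 2 are needed. By Pinsker (1980), the minimax risk over $\{\|\theta\|_2^2\le\gamma n\}$ is $(1+o(1))\,n\gamma/(1+\gamma)$. Since $k\log(n/k)=o(n)$, our estimator is asymptotically minimax within $1+\eta$ over $\{B_k(\theta)\le\gamma n\}$, for all $\gamma>0$ at once. At $\theta=0$, any estimator that keeps $S_k$ pays the $k$ largest values of $\varepsilon_j^2$, whose expected sum is of order $k\log(n/k)$.

## 5 Application to Threshold Selection Rules

**Bounded Thresholds.** For known noise level, the universal and minimax thresholds (Donoho & Johnstone, 1994) are constants. The SureShrink threshold (Donoho & Johnstone, 1995) is at most $\sqrt{2\log n}$. Keeping the coefficients above any of them excludes domination, by Thm. 4.1. The obstruction can be very small, however. The estimator in Steps 1–3 of Appx. E keeps everything above a fixed threshold, satisfies Eq. 2, and has risk at most $n(1+2^{-n/8})$.

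**Median Thresholds.** Let $\hat\lambda=\gamma\operatorname{median}_j|\omega_j|$ with $\gamma>1$. Then $\hat S\subseteq S_{\lfloor n/2\rfloor}$ almost surely. By Thm. 4.2, this rule is compatible with strict domination for every $n\ge5$. The dominating estimator still uses the true noise level.

**Sub-bands.** Risks add over the sub-bands of an orthogonal transform. Thms. 4.2 and 4.3 can therefore be applied to each sub-band with its own $k$.

## 6 Conclusion

Keeping the strong coefficients exactly is incompatible with Stein's paradox at a fixed stopping time. Under stopping by count, it is compatible as soon as three coefficients remain unselected. In high dimension it can be combined with nearly oracle shrinkage of the weak signal.

**Limitations and Future Work.** We assume an orthogonal transform and a known noise level. The constants in Thms. 4.2 and 4.3 are far from practical, and we report no experiments. Our estimator for $k+3\le n<2k+3$ uses signed kernels and is not guaranteed to be a shrinker. The smallest dimension in which a shrinker suffices lies between $k+3$ and $2k+3$, and we have not determined it.

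## References

Anonymous. Splitted wavelet differential inclusion. Manuscript under double-blind review, n.d.

C. R. Blyth. On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.*, 22, 1951.

L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, 42, 1971.

L. D. Brown and J. T. Hwang. A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*, 1982.

V. Chernozhukov, C. Hansen, and Y. Liao. A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.*, 45, 2017.

D. K. Dey and J. O. Berger. On truncation of shrinkage estimators in simultaneous estimation of normal means. *JASA*, 78, 1983.

D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 1994.

D. L. Donoho and I. M. Johnstone. Adapting to unknown smoothness via wavelet shrinkage. *JASA*, 90, 1995.

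B. Efron and C. Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part II. *JASA*, 67, 1972.

J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *JASA*, 96, 2001.

H.-Y. Gao and A. G. Bruce. WaveShrink with firm shrinkage. *Statist. Sinica*, 7, 1997.

T. Gasser and H.-G. Müller. Kernel estimation of regression functions. In *Smoothing Techniques for Curve Estimation*, 1979.

W. James and C. Stein. Estimation with quadratic loss. In *Proc. Fourth Berkeley Symp.*, 1961.

T. Lyons. A simple criterion for transience of a reversible Markov chain. *Ann. Probab.*, 11, 1983.

Y. Maruyama. $\ell_p$-norm based James–Stein estimation with minimaxity and sparsity. arXiv:1402.0302, 2014.

Y. Maruyama and A. Takemura. Non-minimaxity of debiased shrinkage estimators. arXiv:2306.04232, 2023.

T. Moore and R. J. Brook. Risk estimate optimality of James–Stein estimators. *Ann. Statist.*, 6, 1978.

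S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin. Sparse recovery via differential inclusions. *Appl. Comput. Harmon. Anal.*, 41, 2016.

M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16, 1980.

C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proc. Third Berkeley Symp.*, 1956.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9, 1981.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

H. H. Zhou and J. T. G. Hwang. Minimax estimation with thresholding and its application to wavelet analysis. *Ann. Statist.*, 33, 2005.

# Appendix

## A Supporting Lemmas

Let $\varphi_\theta$ be the density of $\omega$. Let $\Delta_g(\theta)$ be the risk of $\omega+g(\omega)$ minus that of $\omega$. Expanding the square gives
$$\Delta_g(\theta)=\mathbb E\|g\|_2^2+2\,\mathbb E\langle\varepsilon,g\rangle=\int\big(\|g\|_2^2\,\varphi_\theta-2\langle g,\nabla\varphi_\theta\rangle\big). \tag{3}$$
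This is convex in $g$.

**Lemma A.1** (Stein, 1981). *If each $g_j$ is bounded and is Lipschitz in $\omega_j$, uniformly in the other coordinates, then $\Delta_g=\mathbb E[2\sum_j\partial_jg_j+\|g\|_2^2]$.*

**Lemma A.2** (One-sided kernels). *For each integer $m\ge1$ there is a function $J$, vanishing outside $(0,1)$, with $\int JP=P(0)$ for all polynomials $P$ of degree less than $m$, and*
$$\int J^2=m^2,\qquad\int|J|\le m,\qquad|J|\le m^2 .$$
*For $m=1$ it is the indicator of $(0,1)$.*

*Proof.* Take $J(u)=\sum_{i=0}^{m-1}p_i(0)p_i(u)$, where the $p_i$ are the orthonormal Legendre polynomials on $(0,1)$. They satisfy $\sup p_i^2=p_i(0)^2=2i+1$. ∎

**Lemma A.3** (Gaussian tails). *Let $Z\sim\mathcal N(0,1)$, $\mu>0$ and $p(x)=\mathbb P(|x+Z|>\mu)$. Then*
$$p(0)\le p(x)\le p(0)+4x^2/\mu^2 .$$
*If $\lambda\ge\max(\mu,1)$, then $p(0)\le e^{2\lambda(\lambda-\mu)}\,\mathbb P(|Z|>\lambda)$.*

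*Proof.* Let $\phi$ be the density of $Z$. The function $p$ is even and increasing on $[0,\infty)$, with
$$p''(x)=(\mu-x)\phi(\mu-x)+(\mu+x)\phi(\mu+x).$$
Since $u^3\phi(u)\le1/2$, we have $p''\le4/\mu^2$ on $|x|\le\mu/2$, which gives the upper bound there. Elsewhere $4x^2/\mu^2\ge1$. The last claim follows by integrating the hazard bound $\phi(u)/\mathbb P(Z>u)\le1+u\le2\lambda$ over $[\mu,\lambda]$. ∎

## B Proof of Section 3

*Proof of Prop. 3.1.* **Item 1.** Let $d=n-k$ and $\theta=(L,\dots,L)$, and write the estimator as $\omega+g$. For a fixed set $I$ of $d$ indices and $P\sim\mathrm{Poisson}(dL^2/2)$,
$$\mathbb E\|\omega_I\|_2^{-2}=\mathbb E(d-2+2P)^{-1}\le\mathbb E(1+P)^{-1}\le\frac2{dL^2}.$$
Since $\|g\|_2^2\le(d-2)^2\sum_I\|\omega_I\|_2^{-2}$, the family $Lg$ is bounded in mean square as $L\to\infty$.

Almost surely, $Lg_j\to0$ if $\varepsilon_j$ is among the $k$ largest noise values, and $Lg_j\to-(d-2)/d$ otherwise. Eq. 3 and $\mathbb E\sum_j\varepsilon_j=0$ now give
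$$L\,\Delta_g(\theta)\to\frac{2(d-2)}d\,\mathbb E\big[\text{sum of the $k$ largest }\varepsilon_j\big]>0 .$$

**Item 2.** Let $H\ge0$ be Lipschitz with compact support in $[0,\infty)$. Almost everywhere, the gradient of $H(\|\omega\|_\infty)$ points along the largest coordinate, and that component of $g$ vanishes. Hence $\int H(\|\omega\|_\infty)\operatorname{div}g=0$. It follows that $\int H(\|\omega\|_\infty)\|g\|_2^2\le0$ for every such $H$. ∎

## C Proof of Section 4.1

*Proof of Thm. 4.1.* Let $\omega+g$ be minimax and keep $\hat S$. Then $\mathbb E_\theta\|g\|_2^2\le4n$. The function $G(\theta)=\mathbb E_\theta g$ is smooth, and Eq. 3 reads
$$\mathbb E_\theta\|g\|_2^2+2\operatorname{div}G(\theta)\le0. \tag{4}$$

Write $r=\|\theta\|_\infty$. Let $i$ be the index with $|\theta_i|=r$, which is unique for almost every $\theta$, and put $\pi(\theta)=\mathbb P_\theta(i\notin\hat S)$. Since $g_i=0$ when $i\in\hat S$,
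$$G_i(\theta)^2\le\pi(\theta)\,\mathbb E_\theta\|g\|_2^2 .$$

Let $H$ be Lipschitz with compact support, and set $X=\int H(r)^2\,\mathbb E_\theta\|g\|_2^2\,d\theta<\infty$. Multiply Eq. 4 by $H(r)^2$ and integrate by parts:
$$X\le4\int|H(r)H'(r)G_i(\theta)|\,d\theta\le4X^{1/2}\Big(\int H'(r)^2\pi(\theta)\,d\theta\Big)^{1/2}.$$
Let $W(r)$ be the surface integral of $\pi$ over the boundary of $[-r,r]^n$. Then
$$X\le16\int_0^\infty H'(r)^2W(r)\,dr. \tag{5}$$

We claim that $W(r)=O(r)$ on $[1,\infty)$ in both cases.

In case 1, the event $i\notin\hat S$ implies $r-\|\varepsilon\|_\infty\le\lambda_0+\beta(r+\|\varepsilon\|_\infty)$. So $\pi$ has Gaussian decay in $r$, and $W$ is bounded.

In case 2 we may assume $n\ge2$, since $W\le2$ for $n=1$. If $i\notin\hat S$, then $n-2$ other indices $j$ have $|\omega_j|\ge|\omega_i|$, and hence $r-|\theta_j|\le2\|\varepsilon\|_\infty$. Given $\varepsilon$, each such $\theta_j$ lies in a set of length at most $4\|\varepsilon\|_\infty$. Summing over the $2n$ faces and the $n-1$ choices of the remaining free index,
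$$W(r)\le2n(n-1)\cdot2r\cdot\mathbb E(4\|\varepsilon\|_\infty)^{n-2}.$$

Now take $H=1$ on $[0,1]$ and $H(r)=(1-\log r/\log L)_+$ for $r>1$. The right side of Eq. 5 is $O(1/\log L)$. Letting $L\to\infty$ gives $\mathbb E_\theta\|g\|_2^2=0$ for almost every $\theta\in[-1,1]^n$. Therefore $g=0$ almost everywhere. ∎

## D Proof of Section 4.2

*Proof of Thm. 4.2.* It suffices to work in dimension $N$. For $n>N$, apply the construction to the first $N$ coordinates and leave the rest unchanged. A coordinate that is exceeded by $k$ others within this block is not in $S_k$.

We treat both items together. Let $N=d+k$, with
$$(d,m)=(3,\,4k+1)\ \text{ for item 1},\qquad(d,m)=(k+3,\,1)\ \text{ for item 2}.$$
In both cases $m\le4N$ and $m^k\le m^m$. Let $J$ be the kernel of Lemma A.2. Write points of $\mathbb R^N$ as $(z,x)\in\mathbb R^d\times\mathbb R^k$, and put $\tau=\|z\|_\infty$.

**Step 1: A James–Stein field on a surface of ties.** Define
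$$h(\tau)=\tau^{-d}(\sqrt\tau-1)_+,\qquad q(\tau)=\tau^{1/2-d}\,\mathbf 1\{\tau>1\}.$$
Then $0\le h\le q$, and $\operatorname{div}_z(hz)=\tau^{1-d}(\tau^dh)'=q/2$ almost everywhere.

Fix $a\in\mathbb R^k$ with nonzero entries and signs $s_l$. Define
$$c_l(z)=s_l\max(|a_l|,\tau),\qquad\Gamma(z)=(z,c(z)),\qquad V(z)=\big(z,\ (s_l\tau\,\mathbf 1\{|a_l|<\tau\})_{l\le k}\big).$$
The map $\Gamma$ is Lipschitz, $(z\cdot\nabla)\Gamma=V$ almost everywhere, and $\|V\|_\infty\le\tau$. With $\varphi=\varphi_\theta$, integration by parts in $z$ gives
$$2\int h\,\langle V,\nabla\varphi(\Gamma)\rangle\,dz=-\int q\,\varphi(\Gamma)\,dz. \tag{6}$$

**Step 2: Parameters.** Let $r_0\ge11$, to be chosen in Step 7. Set
$$r_a=r_0(1+\|a\|_\infty),\qquad w_a=\frac1{200N^3r_a^2},\qquad b_a=\frac{w_a^k}{12Nm^{2k}} .$$
For $\tau>1$ define a radius and a bandwidth by
$$r=r_a\,\tau^{1/(4k)},\qquad w=w_a\,\tau^{-(d-5/2)/k}.$$
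For both choices of $(d,m)$,
$$b_am^{2k}w^{-k}q=\frac1{12N\tau^2},\qquad\tau r\,(m\sqrt k\,rw)^m\le\frac1{50N},\qquad\sqrt k\,rw\le\frac12. \tag{7}$$
The first relation is immediate. In the second, the powers of $\tau$ cancel exactly, and $m\sqrt k\,r_aw_a\le1/(50Nr_a)$. The third follows from $rw\le r_aw_a$.

**Step 3: Moving each component to its unselected side.** For $j\le N$ and $l\le k$, let $\sigma_{jl}=-1$ if $j=d+l$, and $\sigma_{jl}=1$ otherwise. For $\tau>1$ define
$$J_j(x\mid z)=w^{-k}\prod_{l=1}^kJ\Big(\frac{\sigma_{jl}s_l(x_l-c_l)}{w}\Big),\qquad g^a_j(z,x)=-b_a\,h\,V_j\,J_j(x\mid z).$$
Set $g^a=0$ for $\tau\le1$. By Eq. 7, $|b_ahJ_j|\le1/(12N\tau^2)$, so $|g^a_j|\le1$.

Suppose $g_j^a(z,x)\ne0$. We check that coordinate $j$ is unselected.

- If $j\le d$, then $|x_l|>|c_l|\ge|z_j|$ for all $k$ values of $l$.
- If $j=d+l$, then $V_j\neq0$ forces $|c_l|=\tau$, so $0<\tau-w<s_lx_l<\tau$. The other $k-1$ entries of $x$ exceed $\tau$ in magnitude, and some entry of $z$ has magnitude $\tau$.

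In both cases $k$ coordinates are strictly larger in magnitude than coordinate $j$. So $\omega+g^a$ keeps $S_k$.

When $m=1$ we have $J_j\ge0$, and $V_j/\omega_j\in[0,2]$ wherever $g_j^a\neq0$. So in that case $\omega+g^a$ is a shrinker.

**Step 4: The risk.** Put
$$e_j(z)=\int J_j(x\mid z)\,\partial_j\varphi(z,x)\,dx-\partial_j\varphi(\Gamma).$$
By Eqs. 3 and 6,
$$\Delta_{g^a}(\theta)=b_a\int_{\tau>1}\big(-q\,\varphi(\Gamma)+E(z)\big)\,dz,$$
where
$$E=2h\sum_jV_je_j+b_ah^2\sum_jV_j^2\int J_j^2\,\varphi\,dx .$$
Each $J_j$ is supported within distance $w\sqrt k$ of $c$. Let $\varphi^+$ be the supremum of $\varphi$ on the ball of that radius about $\Gamma$. Since $\int J_j^2\,dx=m^{2k}w^{-k}$, Eq. 7 gives
$$|E|\le q\Big(2N\tau\max_j|e_j|+\frac{\varphi^+}{12}\Big). \tag{8}$$
We bound this according to the size of $D=1+\|\Gamma-\theta\|_2$.

**Step 5: The region $D\le r$.** Let $v$ be a real unit vector and $\zeta\in\mathbb C$ with $|\zeta|\le1/D$. We have
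$$\varphi(\Gamma+\zeta v)=\varphi(\Gamma)\exp\big(-\zeta\langle\Gamma-\theta,v\rangle-\zeta^2/2\big).$$
Therefore $|\varphi(\Gamma+\zeta v)|\le e\,\varphi(\Gamma)$ and $|\partial_j\varphi(\Gamma+\zeta v)|\le eD\,\varphi(\Gamma)$.

By Eq. 7, $Dw\sqrt k\le1/2$, so $\varphi^+\le e\,\varphi(\Gamma)$. By Cauchy's estimates, on the ball of radius $w\sqrt k$ the function $\partial_j\varphi$ differs from its Taylor polynomial of degree $m-1$ at $\Gamma$ by at most
$$2eD\,(Dw\sqrt k)^m\,\varphi(\Gamma).$$
The kernel $J_j$ integrates this polynomial to $\partial_j\varphi(\Gamma)$, and $\int|J_j|\,dx\le m^k\le m^m$. Hence
$$|e_j|\le6r\,(m\sqrt k\,rw)^m\,\varphi(\Gamma).$$
Eqs. 7 and 8 now give
$$|E|\le\Big(\frac{12}{50}+\frac e{12}\Big)q\,\varphi(\Gamma)\le\frac12\,q\,\varphi(\Gamma).$$

**Step 6: The region $D>r$.** Here $D\ge11$. Within distance $1$ of $\Gamma$, both $\varphi$ and $|\partial_j\varphi|$ are at most $De^{-(D-2)^2/2}\le e^{-D^2/4}$. So $|e_j|\le2m^ke^{-D^2/4}$. Since $q\tau\le1$ and $b_a\le1/(12Nm^{2k})$, Eq. 8 gives
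$$b_a|E|\le e^{-D^2/4}.$$

Let $T=2+\|\theta\|_\infty$. We have $D>r\ge\|\Gamma\|_\infty^{1/(4k)}$, so $T\le2+D^{4k}+D\le D^{5k}$. Together with $D\ge r_0$, this gives
$$D^2\ge r_0T^{1/(5k)}\ge r_0\Big(1+\frac{\log T}{5k}\Big).$$
Apply this to one factor of $e^{-D^2/4}=e^{-D^2/8}e^{-D^2/8}$. The other factor has integral in $z$ at most $(8\pi)^{d/2}\le6^N$. Combining with Step 5,
$$\Delta_{g^a}(\theta)\le-\frac{b_a}2\int q\,\varphi(\Gamma)\,dz+6^Ne^{-r_0/8}\,T^{-r_0/(40k)}. \tag{9}$$

**Step 7: Averaging over surfaces.** Let $a$ have density $\prod_l\frac12(1+|a_l|)^{-2}$, and let $\Pi$ be an independent uniform permutation matrix. Define the nonrandomized field
$$g(\omega)=\mathbb E_{a,\Pi}\big[\Pi^{-1}g^a(\Pi\omega)\big].$$
Then $\omega+g$ keeps $S_k$, and it is a shrinker when $m=1$. By convexity, $\Delta_g(\theta)\le\mathbb E_{a,\Pi}\,\Delta_{g^a}(\Pi\theta)$.

We bound from below the average of the gain $\frac{b_a}2\int q\,\varphi(\Gamma)\,dz$ in Eq. 9. With probability at least $2^{-N}$, the vector $\theta'=\Pi\theta$ has its $k$ largest magnitudes in the last $k$ places. Take $\operatorname{sign}0=1$, and restrict $(z,a)$ to the box of volume one given by
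$$z_j\in\theta'_j+\operatorname{sign}(\theta'_j)\,(1,2),\qquad a_l\in\theta'_{d+l}+\operatorname{sign}(\theta'_{d+l})\,(2,3).$$
On this box $1<\tau<\min_l|a_l|$, so $\Gamma=(z,a)$. Also $\tau\le T$ and $1+\|a\|_\infty\le2T$. The density of $a$ is therefore at least $(8T^2)^{-k}$, and
$$\varphi_{\theta'}(\Gamma)\ge e^{-6N},\qquad q\ge T^{-d},\qquad b_a\ge\frac{(12800\,N^5r_0^2T^2)^{-k}}{12N}.$$
So the average gain is at least $(C_1N^5r_0^2T^4)^{-N}$, where $C_1$ is an absolute constant that does not depend on $r_0$.

Choose $r_0=C_2N^2$, with $C_2\ge160$ so large that $e^{C_2N/8}\ge12C_1C_2^2N^9$ for all $N\ge1$. The last term of Eq. 9 is then at most half of this gain. Thus
$$\Delta_g(\theta)\le-\tfrac12\,(C_1C_2^2N^9T^4)^{-N},$$
which implies Eq. 1. ∎

## E Proof of Section 4.3

*Proof of Thm. 4.3.* Let $M=\max(448,192/\eta)$, and define $\lambda$ by $\mathbb P(|Z|\ge\lambda)=8k/n$. Then $\lambda^2\le2\log(n/k)$, and so $k\lambda^2\le n$.

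The hypothesis gives $n\ge1/c$ and $k/n\le c$. By taking $c$ small, we may assume that $n$ exceeds any given constant and that $\lambda^2\ge2M$. Put $\mu=\lambda-M/\lambda\ge\lambda/2$.

**Step 1: A tapered James–Stein rule.** Let $\psi$ be the odd function that equals $x$ on $[0,\mu]$, decreases linearly to $0$ on $[\mu,\lambda]$, and vanishes beyond $\lambda$. This is the taper of firm shrinkage (Gao & Bruce, 1997). Let $\chi(x)=2\int_0^x\psi$. Then
$$\psi^2\le\chi\le\min(x^2,\lambda^2),\qquad0\le1-\psi'\le\frac{\lambda^2}M\mathbf 1\{|x|>\mu\}\le\frac{4\chi}M .$$
Define
$$U=\sum_j\chi(\omega_j),\qquad Q=\sum_j\big(1-\psi'(\omega_j)\big)\le\frac{4U}M,\qquad K=\#\{j:|\omega_j|\ge\lambda\}.$$
Let $\Omega=\{k\le K\le n/4\}$ and $u_0=Mn/64\ge7n$. Set
$$A(u)=\min\Big\{1,\ \frac nu,\ \frac nu\Big(\frac{u_0}u\Big)^{n/8}\Big\},\qquad g^0_j=-\mathbf 1_\Omega\,A(U)\,\psi(\omega_j).$$
The estimator $\omega+g^0$ is a shrinker. It keeps $S_k$, because on $\Omega$ the $k$ largest magnitudes are at least $\lambda$.

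With the other coordinates fixed, $\mathbf 1_\Omega$ is constant on $|\omega_j|<\lambda$, and $\psi(\omega_j)$ vanishes elsewhere. So Lemma A.1 applies. Writing $A=A(U)$ and $A'=A'(U)$, it gives $\Delta_{g^0}=\mathbb E\Psi$ with
$$\Psi=\mathbf 1_\Omega\Big[-2A(n-Q)+(A^2-4A')\sum_j\psi(\omega_j)^2\Big].$$
Since $\sum_j\psi(\omega_j)^2\le U$ and $0\le-UA'\le A\,(1+\frac n8\mathbf 1\{U>u_0\})$,
$$\Psi\le\mathbf 1_\Omega\,A\Big[-2n+AU+2Q+4+\frac n2\mathbf 1\{U>u_0\}\Big]. \tag{10}$$

**Step 2: The excess risk is exponentially small.** We have $AU\le n$, so the bracket in Eq. 10 is at most $-n/2+4+8U/M$. For $n\ge16$, this is nonpositive when $U\le2u_0$. When $U>2u_0$, it is at most $8U/M$, while $A\le(n/U)2^{-n/8}$. Hence
$$\Psi\le n2^{-n/8}\,\mathbf 1_\Omega\le4. \tag{11}$$

**Step 3: The oracle bound.** Let $F(u)=u-n$ for $0\le u\le n$, and $F(u)=n-n^2/u$ for $u\ge n$. This function is concave, increasing and $1$-Lipschitz. We claim that
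$$n+\Psi\le F(U)+4+2AQ+\frac{64n}M\mathbf 1\{U>u_0\}+2n\,\mathbf 1\{K<k\}. \tag{12}$$
There are three cases.

- If $U>u_0$, use Eq. 11 and $F(U)\ge n-64n/M$.
- If $U\le u_0$ and $\Omega$ holds, use Eq. 10 and $F(U)=n+A(AU-2n)$.
- If $U\le u_0$ and $\Omega$ fails, then $K<k$, because $K>n/4$ would give $U\ge n\mu^2/4\ge Mn/8$. Now use $\Psi=0$ and $F\ge-n$.

We take expectations in Eq. 12 term by term.

First, $\mathbb EU\le n+B+k\lambda^2$. Jensen's inequality gives
$$\mathbb EF(U)\le\frac{nB}{n+B}+k\lambda^2 .$$

Second, apply Lemma A.3 to the $n-k$ smallest $|\theta_j|$:
$$\mathbb EQ\le\frac{\lambda^2}M\Big(k+8e^{2M}k+\frac{16B}{\lambda^2}\Big).$$
Since $AQ\le\min(Q,4n/M)$, we get $\mathbb E[AQ]\le e^{2M}k\lambda^2+16\min(B,n)/M$.

Third, if $B<n$ then $U\le3n+2\|\varepsilon\|_2^2$. In that case Chebyshev's inequality gives $\mathbb P(U>u_0)\le\mathbb P(\|\varepsilon\|_2^2>2n)\le2/n$. So for every $B$,
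$$\frac{64n}M\,\mathbb P(U>u_0)\le1+\frac{64\min(B,n)}M .$$

Fourth, $K$ is a sum of independent indicators, with $\mathbb EK\ge8k$ by Lemma A.3. Chernoff's bound gives $\mathbb P(K<k)\le e^{-k}\le1/n$.

Adding these bounds and using $\min(B,n)\le2nB/(n+B)$,
$$R(\omega+g^0,\theta)\le\Big(1+\frac{192}M\Big)\frac{nB}{n+B}+3e^{2M}k\lambda^2+7. \tag{13}$$

**Step 4: Cancelling the excess.** Let $N=2k+3$. For small $c$ we have $4C_0N\le n$. Let $g^1$ be the average, over all subsets of $N$ coordinates, of the field from item 2 of Thm. 4.2 applied to that subset.

Let $\nu$ be the $\lceil n/2\rceil$-th smallest of the $|\theta_j|$. A fraction at least $4^{-N}$ of the subsets contain only indices with $|\theta_j|\le\nu$, and every subset has negative excess risk. By Eq. 1 and convexity,
$$\Delta_{g^1}(\theta)\le-4^{-N}\big(N(2+\nu)\big)^{-C_0N}\le-\big(n(2+\nu)\big)^{-C_0N}. \tag{14}$$

Our estimator is
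$$\hat\theta=\omega+\Big(1-\frac1n\Big)g^0+\frac1n\,g^1 .$$
It is a shrinker and keeps $S_k$. By convexity its risk is at most $R(\omega+g^0,\theta)+1$, so Eq. 13 gives Eq. 2.

By convexity and Eqs. 11 and 14, strict domination follows once we show
$$n^2\,2^{-n/8}\,\mathbb P_\theta(\Omega)\,\big(n(2+\nu)\big)^{C_0N}<1. \tag{15}$$

We first check that $\mathbb P_\theta(\Omega)(2+\nu)^{C_0N}\le n^{C_0N}$. This is clear if $2+\nu\le n$. Otherwise $\nu>n-2\ge2\lambda$. At least $n/2$ indices have $|\theta_j|\ge\nu$, and on $\Omega$ at least one of them has $|\omega_j|<\lambda$. Thus
$$\mathbb P_\theta(\Omega)\le\mathbb P(\|\varepsilon\|_\infty\ge\nu/2)\le ne^{-\nu^2/8}.$$
Since $C_0N\le n<2+\nu$, the product is at most $(2+\nu)^{3+\nu}e^{-\nu^2/8}$, which is at most $1$ for large $n$.

The left side of Eq. 15 is therefore at most $n^{2+2C_0N}2^{-n/8}$. Finally,
$$(2+2C_0N)\log n\le12C_0k\log n\le12C_0cn<\frac n8\log2$$
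for small $c$. This proves Eq. 15. ∎
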